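# On the Factorization Effect of Weight Decay in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models produce new combinations of the factors present in their training data, yet fitting the training set perfectly is widely thought to rule this out. We ask whether a fully connected denoiser with zero training error and minimal weight norm can generalize from a random high-dimensional sample. Such denoisers were known in closed form only for special point configurations, with a generalization guarantee only in one dimension. We answer the question for data made of $d$ independent discrete factors in an unknown, nearly orthogonal basis. From $O(d)$ samples, which is optimal, the minimum-norm two-layer ReLU denoiser is unique, each of its neurons reads one factor, and it denoises all of the exponentially many combinations exactly. Under the Gaussian denoising loss with small weight decay, the empirical and population score matching losses vanish together as the noise level decreases. The proof turns a one-dimensional argument of Chen (2026), in which noise pins the slope of the score at each training point, into a dual certificate in any dimension.

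## 1 Introduction

Diffusion models can generate samples that recombine attributes of their training data (Okawa et al., 2023; Kamb & Ganguli, 2024). The training objective does not ask for this. Its exact minimizer, the *empirical score function* (ESF), only reproduces the training set. Recent work accordingly concludes that overfitting, which can be benign in regression, is harmful here (Farghly et al., 2026; Urfin et al., 2026; Marion & Wu, 2026).

At small noise, however, the loss constrains a network only near the training points. Many functions fit almost perfectly, and the regularizer chooses among them. Zeno et al. (2023) formalized this choice as a minimum-norm problem for two-layer ReLU denoisers. They solved it for special configurations and proved a generalization result in one dimension, leaving the multivariate problem open. Can the minimum-norm denoiser of a random high-dimensional sample generalize, when the architecture knows nothing about the factors of the data? How many samples does it need?

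Our starting point is the analysis of score smoothing by Chen (2026). There, the noise around each training point fixes the slope of the score. This bounds the weight norm from below, and a piecewise linear smoothing of the ESF nearly attains the bound. That argument runs along a line containing all the training points. In our data, a line along one factor typically contains at most one training point. We show that the argument can nevertheless be averaged over the sample, with no loss at all. For populations made of $d$ independent discrete factors, we obtain three results:

1. **Exact factorization.** With $O(d)$ samples, the minimum-norm denoiser is unique and equals a sum of $d$ one-dimensional smoothed denoisers. The width is unrestricted, the ambient dimension plays no role, and the order of the sample size is optimal.
2. **No collapse onto the training set.** The denoising dynamics under these denoisers has an explicit solution, in which seen and unseen combinations attract in the same way.
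3. **Benign overfitting at small noise.** For the Gaussian loss with small weight decay, the empirical and population score matching losses both tend to zero with the noise level, while the sample size stays $O(d)$.

Weight decay alone can therefore identify the factors and recombine them.

Section 2 sets up the problem, and Sections 3–5 present the three results in turn. Earlier work is discussed in Appendix A, and full proofs are in Appendices B–G.

**Notations.** We write $u_+=\max(u,0)$, $B(x,\rho)$ for the open Euclidean ball, and $v_{-j}$ for $v$ without its $j$-th entry. Matrix norms are operator norms unless marked $F$. The vector $\xi$ is standard Gaussian. Positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on the parameter $\gamma$ below.

## 2 Background

Let $x_1,\dots,x_n\in\mathbb R^D$ be drawn from $p_0$. Let $p_t$ and $p_t^{(n)}$ be the population and empirical laws convolved with $\mathcal N(0,tI)$. A denoiser $f$ defines the score $s_t(y)=(f(y)-y)/t$ and is trained on

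$$L_t[f]=\frac1n\sum_{i=1}^n\mathbb E\|f(x_i+\sqrt t\,\xi)-x_i\|^2 .$$

By Tweedie's formula, $L_t[f]/t$ bounds the score matching loss $t\,\mathbb E_{p_t^{(n)}}\|s_t-\nabla\log p_t^{(n)}\|^2$ from above. The same holds for the population versions.

**Networks.** We consider two-layer networks with a skip connection,

$$f(y)=Vy+y_0+\int\sigma_{w,b}(y)\,dM(w,b),\qquad \sigma_{w,b}(y)=(\langle w,y\rangle+b)_+-b_+ ,$$

where $M$ is a finite $\mathbb R^D$-valued measure on $\mathbb S^{D-1}\times\mathbb R$. The cost $R[f]$ of the network is the total mass of $|M|$. For a finite network with neurons $o_k(\langle w_k,y\rangle+b_k)_+$, weight decay charges $\frac12\sum_k(\|o_k\|^2+\|w_k\|^2)$. This equals $R$ once duplicate neurons are merged and the two layers are optimally rescaled (Savarese et al., 2019). The minimum-norm problem of Zeno et al. (2023; 2025) is

$$\min_f R[f]\qquad\text{s.t.}\qquad f\equiv x_i\ \text{ on } B(x_i,\rho)\ \text{ for all } i.\tag{1}$$

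**Data.** Fix $\gamma\in(0,1/2]$ and $\rho>0$. Factor $j\in\{1,\dots,d\}$ has a centered law $\nu_j$ on a finite alphabet $Z_j\subset[-1,1]$ with at least two letters. We assume that:

- each letter has probability at least $\gamma$;
- each *gap*, meaning a pair $\alpha<\beta$ of consecutive letters, satisfies $\ell:=\beta-\alpha-2\rho\ge\gamma$.

Let $\nu=\bigotimes_j\nu_j$ on $Z=\prod_jZ_j$.

Let $U$ have linearly independent unit columns $u_1,\dots,u_d\in\mathbb R^D$. Put $H=U^\top U$ and $A=UH^{-1}$. The columns $a_j$ of $A$ satisfy $\langle u_k,a_j\rangle=\mathbf 1_{j=k}$. The population $p_0$ is the law of $x=Az$ with $z\sim\nu$, so that $z_j=\langle u_j,x\rangle$. Its support $\mathcal X=AZ$ has at least $2^d$ points. The learner knows neither $U$, nor $d$, nor the alphabets.

## 3 Factorization of the minimum-norm denoiser

For each factor, define the staircase

$$\phi_{j,\rho}(u)=\min Z_j+\sum_{(\alpha,\beta)}\frac{\beta-\alpha}{\ell}\big[(u-\alpha-\rho)_+-(u-\beta+\rho)_+\big],$$

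where the sum is over the gaps of $Z_j$. It equals $\alpha$ within distance $\rho$ of each letter $\alpha$ and is linear between these plateaus. For $Z_j=\{\pm1\}$, the function $(\phi_{j,\rho}(u)-u)/t$ is the smoothed piecewise linear ESF of Chen (2026). The *factorized denoiser* and its cost are

$$f_\rho(y)=\sum_{j=1}^d a_j\,\phi_{j,\rho}(\langle u_j,y\rangle),\qquad R_\rho=\sum_{j=1}^d\|a_j\|\sum_{(\alpha,\beta)}\frac{2(\beta-\alpha)}{\ell}.$$

It satisfies $f_\rho\equiv x$ on $B(x,\rho)$ for **every** $x\in\mathcal X$. We call the points $\alpha+\rho$ and $\beta-\rho$ the *knots* of factor $j$. A neuron is *planted* if $(w,b)=\pm(u_j,-\theta)$ for such a knot $\theta$.

We need one deterministic property of the sample. Let $\mu$ be the empirical law of its latent vectors. Let $\mathcal V$ be the space of additive functions $g(z)=\sum_jg_j(z_j)$, equipped with the $L^2(\nu)$ norm.

**Definition 1.** The sample is *$\epsilon$-spread* if, for all $g,h\in\mathcal V$ and $b\ge0$,

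$$|(\mu-\nu)(g>0,\ h>0)|\le\epsilon,\qquad \big|(\mathbb E_\mu-\mathbb E_\nu)[g\cdot(h-b)_+]\big|\le\epsilon\|g\|\|h\| .\tag{2}$$

**Proposition 2.** *There is $\epsilon_0>0$, depending only on $\gamma$, with the following property. Suppose that $\|H-I\|\le\epsilon_0$ and that the sample is $\epsilon_0$-spread. Then the minimum in (1) equals $R_\rho$. Every minimizer computes $f_\rho$ on all of $\mathbb R^D$ and uses only planted neurons.*

**Outline of proof** (see Appendix D). Let $P$ be the orthogonal projector onto $\mathcal U=\operatorname{span}(u_j)$, and set

$$\operatorname{dist}(w,b)=\min\Big\{1,\ \min_{(w^*,b^*)\text{ planted}}\big(\|Pw-w^*\|+|b-b^*|\big)\Big\}.$$

The main step is the following certificate, constructed in Appendix C.

**Lemma 3.** *Under the hypotheses of Proposition 2, there is a linear functional $\Lambda$, depending only on the restriction of a network to the balls $B(x_i,\rho)$, such that $\Lambda(f_\rho)=R_\rho$ and every network satisfies*

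$$\Lambda(f)\le R[f]-c\int\operatorname{dist}(w,b)\,d|M|.\tag{3}$$

To see where $\Lambda$ comes from, take the full cube $\{\pm1\}^d$ and let $\rho\to0$. Along each edge, a feasible denoiser has slope $0$ at both ends and average slope $1$. Averaging this mismatch over the edges gives

$$\Lambda(f)=2\,\mathbb E[\langle x,f(x)\rangle-\operatorname{div}f(x)]=2d .$$

A neuron with weights $(o,w)$ contributes at most $|o_j||w_j|$ on an edge in direction $j$. It therefore contributes at most $\|o\|\|w\|$ in total, which gives $R[f]\ge2d$.

Replacing the cube by a sample introduces errors. Neurons that mix several factors have constant slack, which absorbs them. Near a planted neuron, the slack is *linear* in the distance to it. We correct $\Lambda$ so that the errors there are only a small multiple of that distance. $\square$

**Proposition 4.**

1. *Let $\epsilon\in(0,1)$ and $n\ge Cd/\epsilon^8$. With probability at least $1-4e^{-c\epsilon^8n}$, an i.i.d. sample is $\epsilon$-spread, and so is every subsample with at least $(1-c\epsilon^4)n$ points.*
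2. *If $n\le d$, the infimum in (1) is strictly smaller than $R_\rho$.*

The proof is in Appendix E. Exact factorization thus has sample complexity $\Theta(d)$. By the statement on subsamples, it persists when an adversary withholds a small constant fraction of the data, such as all examples showing a chosen pattern on sufficiently many factors.

## 4 Factorization effect on the denoising dynamics

As in Chen (2026) and Zeno et al. (2025), let the radius be $\delta_t=\kappa\sqrt t$. Choose $t_0$ with $\delta_{t_0}\le\rho$. Our assumptions remain valid at smaller radii, so under the hypotheses of Proposition 2 the learned denoiser at each $t\le t_0$ is $f_{\delta_t}$. The probability flow ODE becomes

$$\frac{d}{dt}y_t=\frac{y_t-f_{\delta_t}(y_t)}{2t}.\tag{4}$$

**Proposition 5.** *The solution of (4) with $y_{t_0}=y$ is*

$$y_t=f_{\delta_{t_0}}(y)+\sqrt{t/t_0}\,\big(y-f_{\delta_{t_0}}(y)\big).$$

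*If the law of $y_{t_0}$ is within total variation distance $\eta$ of $p_{t_0}$, then the law of the output at $t=0$ is within $\eta+2de^{-\kappa^2/2}$ of $p_0$.*

This is proved in Appendix F. In particular, the output is a training point with probability at most $\eta+2de^{-\kappa^2/2}+n(1-\gamma)^d$.

**Contrast with the ESF.** Over the same time interval, the ESF sends almost every starting point to a training point, however accurate the sampler was until $t_0$. The minimum-norm denoisers preserve that accuracy, although they reconstruct every training point exactly.

## 5 Gaussian noise: benign overfitting with weight decay

Problem (1) replaces Gaussian noise by balls. We now return to the objective $L_t[f]+\lambda R[f]$.

**Proposition 6.** *Assume the hypotheses of Proposition 2 and let $t\le1/2$. Let $f$ be any network for which $L_t[f]+\lambda R[f]$ is within $\lambda^2$ of its infimum.*

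1. *(Moderate weight decay.) Suppose $\lambda=\lambda_0t$, where $0<\lambda_0\le c$ and $\delta:=2\sqrt{t\log(1/\lambda_0)}\le\rho$. Then*
$$\frac1{R[f]}\int\Big(1-\max_j|\langle w,u_j\rangle|\Big)\,d|M|\le C(\lambda_0+\delta).$$
2. *(Small weight decay.) Suppose $e^{-\rho^2/(2t)}\le\lambda\le t^{D+8}$. Then $L_t[f]\le Cd\lambda$ and*
$$\max_{x\in\mathcal X}\ \frac1t\,\mathbb E\|f(x+\sqrt t\,\xi)-x\|^2\le C(nD)^C\,\frac{\log^2(1/t)}{\log(1/\lambda)} .$$

**Outline of proof** (see Appendix G). Smoothing a network does not increase its cost, and it converts a small loss into bounds on values and slopes. Lemma 3 then forces most of the weight to lie near planted neurons. Because the slack in (3) is linear, the resulting error in part 2 can be much smaller than the noise scale $\sqrt t$. $\square$

Part 1 aligns the neurons with the factors at values of $t$ and $\lambda$ that do not depend on the dimension.

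In part 2, take $\lambda=e^{-\rho^2/(2t)}$. The empirical score matching loss is then exponentially small in $1/t$. The population score matching loss is at most $C(nD)^C\rho^{-2}\,t\log^2(1/t)$. Both vanish as $t\to0$ with $n=O(d)$, and an inverse polynomial noise level already makes them small.

## 6 Conclusions and limitations

For populations of independent discrete factors, the minimum-norm denoiser recovers the factors exactly from the optimal order of samples and extends to every unseen combination. Overfitting at small noise is benign for these populations.

We do not characterize (1) for arbitrary data, and we do not treat continuous or overcomplete factors. The results concern global minimizers, with one network per noise level, and make no claim about gradient descent. They also cover only small noise. A sampler can still commit to a training point at larger noise, which is why Proposition 5 has a hypothesis at $t_0$. The constants have not been optimized, and we report no experiments.

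## A Related works

### A.1 Minimum-norm denoisers and score smoothing

The function-space view of weight decay that we use is due to Savarese et al. (2019) and Ongie et al. (2020). Zeno et al. (2023) showed that the staircase solves (1) in one dimension. They also solved (1) for collinear points, rays at obtuse angles, obtuse simplices and the equilateral triangle.

The closest precedent for our result is Zeno et al. (2025), who showed that sums of orthogonal training points become attractors. In their setting each direction is itself a training point, and no population is assumed. Here each training point mixes all the factors, so the network has to separate them.

Chen (2026) proved near-optimality of the staircase score under the Gaussian loss and solved its flow. The multivariate part of that work treats collinear data, with a penalty defined along lines in place of the weight norm. We take from it the slope argument, the scaling $\delta_t\propto\sqrt t$, and the one-dimensional flow solution behind Proposition 5.

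### A.2 Overfitting and generalization in diffusion models

Farghly et al. (2026) give architecture-independent obstructions to benign overfitting without exponentially many samples. Urfin et al. (2026) and Latourelle-Vigeant et al. (2026) find harmful overfitting in random-feature and lazy models. Proposition 6 concerns a discrete population and one small noise level at a time. It shows that small noise alone creates no such obstruction, and makes no claim about the loss integrated over all noise levels.

Kamb and Ganguli (2024) derive recombination from locality and equivariance built into the architecture. Boffi et al. (2024) prove approximate score recovery for more general independent components with norm-constrained networks. Their sample size grows polynomially with $D$, $1/t$ and the inverse accuracy. For discrete factors, ours depends on none of these, and the neurons themselves are identified.

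### A.3 Recovery of latent factors

Rangamani et al. (2017) and Nguyen et al. (2018) analyze autoencoders near a generating dictionary. Whittington et al. (2023) derive single-factor neurons from nonnegativity and energy constraints at the population level. Dual certificates over measures are a standard tool (Candès & Fernandez-Granda, 2014). Akiyama and Suzuki (2021) and Wang et al. (2022) used certificates to recover planted ReLU networks from labels. Ours uses no labels and is built from the slope constraints that denoising imposes.

## B Additional notations

Throughout Appendices C, D and G, $\|H-I\|\le\epsilon$ and the sample is $\epsilon$-spread, with $\epsilon$ small in terms of $\gamma$. Put $\bar a_j=a_j/\|a_j\|$. Since $A^\top A=H^{-1}$, the Gram matrix of the $\bar a_j$ has unit diagonal and is within $C\epsilon$ of $I$.

When a factor $j$ is fixed, $\mu_\alpha$ and $\mathbb E_\alpha$ refer to $\mu$ conditioned on $z_j=\alpha$. We write $\mathbb E[Y;\mathcal E]=\mathbb E[Y\mathbf 1_{\mathcal E}]$.

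Writing $h=h_+-(-h)_+$ in (2) gives

$$|(\mathbb E_\mu-\mathbb E_\nu)[gh]|\le2\epsilon\|g\|\|h\|\qquad(g,h\in\mathcal V).\tag{5}$$

The $L^2(\mu)$ and $L^2(\nu)$ norms are therefore within a factor $2$ on $\mathcal V$. In particular, the $L^2(\mu)$-orthogonal projection $\Pi$ onto $\mathcal V$ is well defined.

Since $\mathbf 1\{z_j=\alpha\}\in\mathcal V$, we have $\mu(z_j=\alpha)\ge\gamma/2$, and for $g\in\mathcal V$,

$$\big|\mathbb E_\alpha g-\mathbb E_\nu[g\mid z_j=\alpha]\big|\le C\epsilon\|g\|,\qquad \big|\mu_\alpha(g>0)-\nu(g>0\mid z_j=\alpha)\big|\le C\epsilon.\tag{6}$$

As $Z$ is finite, strict and weak inequalities are interchangeable in these events. Finally, variances add under $\nu$, so

$$\sum_j\max_{\alpha,\beta\in Z_j}|g_j(\beta)-g_j(\alpha)|^2\le C\|g\|^2.\tag{7}$$

## C Proof of Lemma 3

### C.1 Construction

We give the ReLU the derivative $1/2$ at zero. With this convention, the gradient of a network gives its symmetric directional derivatives, so it depends only on the function.

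Let $F$ be a scalar network and put $F^\circ(z)=F(Az)$. At a training point $x=Az$, define

$$J_j^\pm=\lim_{\varrho\uparrow\rho}\nabla F(x\pm\varrho u_j),\qquad Q_j^\pm=F(x\pm\rho u_j)-F(x)\pm\rho\langle a_j-u_j,J_j^\pm\rangle .$$

The limit exists by dominated convergence. For $g\in\mathcal V$, let

$$T_j(g)=\sum_{(\alpha,\beta)}\frac2\ell\big(g_j(\beta)-g_j(\alpha)\big),$$

and let

$$N_j(F)=\sum_{(\alpha,\beta)}\Big(\mathbb E_\beta\big[\tfrac2\ell Q_j^--\langle a_j,J_j^-\rangle\big]-\mathbb E_\alpha\big[\tfrac2\ell Q_j^++\langle a_j,J_j^+\rangle\big]\Big).$$

By (7), the vector $T(g)=(T_j(g))_j$ has norm at most $C\|g\|$. The certificate is

$$\Lambda_j(F)=T_j(\Pi F^\circ)+N_j(F),\qquad \Lambda(f)=\sum_j\Lambda_j(\langle\bar a_j,f\rangle).$$

It is linear, and it satisfies

$$|\Lambda(f)|\le Cd\,\max_i\sup_{B(x_i,\rho)}\big(\|f\|+\|\nabla f\|\big).\tag{8}$$

For $F=\langle\bar a_j,f_\rho\rangle$, we have $N_j=0$, and $F^\circ$ is additive with $j$-th component $\|a_j\|z_j$. Hence $\Lambda(f_\rho)=R_\rho$.

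If $F$ is affine with slope $v_j$ along $a_j$, each gap contributes $\frac2\ell(\beta-\alpha-2\rho)v_j-2v_j=0$ to $\Lambda_j(F)$. So $\Lambda_j$ annihilates affine functions, and

$$\Lambda(f)=\int\langle G(w,b),dM\rangle,\qquad G(w,b)=\sum_j\Lambda_j(\sigma_{w,b})\,\bar a_j .$$

It remains to prove that

$$\|G(w,b)\|\le1-c\operatorname{dist}(w,b)\qquad\text{whenever }\|w\|=1.\tag{9}$$

### C.2 The certificate on one neuron

Fix $(w,b)$, not necessarily normalized, and abbreviate $\Lambda_j=\Lambda_j(\sigma_{w,b})$. Put

$$v=A^\top w,\qquad\tilde v=U^\top w=Hv,\qquad h(z)=\langle v,z\rangle+b .$$

Let $\chi_j^\pm$ be the limit, as $\varrho\uparrow\rho$, of the ReLU derivative at $h\pm\varrho\tilde v_j$. Then

$$\langle a_j,J_j^\pm\rangle=v_j\chi_j^\pm,\qquad Q_j^\pm=(h\pm\rho v_j)\chi_j^\pm-h_+ .$$

The difference $h\chi_j^\pm-h_+$ is at most $|h|$ in absolute value, and it vanishes unless $|h|<\rho|\tilde v_j|$. Therefore

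$$|N_j|\le C|v_j|+C|\tilde v_j|\,\mu(|h|<\rho|\tilde v_j|).\tag{10}$$

Let $\Lambda_j'$ be obtained from $\Lambda_j$ by replacing $T_j(\Pi h_+)$ with $\sum_{(\alpha,\beta)}\frac2\ell(\mathbb E_\beta h_+-\mathbb E_\alpha h_+)$. Suppose that $v_j>0$ and that $\rho':=\rho\tilde v_j/v_j$ lies in $(0,\rho+\gamma/4]$. Write $h=v_j(z_j-X)$, where $X$ depends only on $z_{-j}$. Then

$$\chi_j^+=\mathbf 1\{X<z_j+\rho'\},\qquad\chi_j^-=\mathbf 1\{X\le z_j-\rho'\}.$$

With $\psi_{\alpha\beta}(u)=(\alpha+\beta-2u)/\ell$, substitution gives

$$\Lambda_j'=v_j\sum_{(\alpha,\beta)}\Big(\mathbb E_\beta[\psi_{\alpha\beta}(X);X\le\beta-\rho']-\mathbb E_\alpha[\psi_{\alpha\beta}(X);X<\alpha+\rho']\Big).\tag{11}$$

Each $\Lambda_j$ is positively homogeneous in $(w,b)$ and depends on $w$ only through $Pw$. It is also unchanged by $(w,b)\mapsto(-w,-b)$, which changes the neuron by an affine function.

Let $\|w\|=1$ and $\omega=\|Pw\|$. If $\omega=0$, then $G=0$. Otherwise,

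$$G(w,b)=\omega\,G(Pw/\omega,b/\omega),\qquad\operatorname{dist}(w,b)\le\omega\operatorname{dist}(Pw/\omega,b/\omega)+2(1-\omega).$$

It thus suffices to prove (9), with $c\le1/2$, for $w\in\mathcal U$. In that case $w=Uv$ and $\|w\|^2=v^\top Hv$.

From now on, let $j$ maximize $|v_k|\operatorname{diam}Z_k$ over $k$. We distinguish two cases using a small threshold $\tau$. The constants $C$ below do not depend on $\tau$ or $\epsilon$. We choose $\tau$ small in terms of $\gamma$, and then $\epsilon$ small in terms of $\gamma$ and $\tau$.

### C.3 Neurons that mix factors

Suppose $\|v_{-j}\|\ge\tau|v_j|$. Normalize so that $\|v\|=1$ and $b\le0$. Then $\|v_{-j}\|^2\ge\tau^2/2$. A superscript $\nu$ will denote the same construction with $\nu$ in place of $\mu$.

**Comparison with the population.** Let $g^\nu=\Pi^\nu h_+$, so that $\|g^\nu\|\le1$, and let $g=\Pi h_+-g^\nu$. By orthogonality, (2) and (5),

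$$(1-2\epsilon)\|g\|^2\le\mathbb E_\mu g^2=(\mathbb E_\mu-\mathbb E_\nu)[g(h_+-g^\nu)]\le3\epsilon\|g\| .$$

Hence $\|T(g)\|\le C\epsilon$.

Each integrand in $N_k$ is a function of $h$ with total variation at most $C(|v_k|+|\tilde v_k|)$. By (6), the conditional distribution functions of $h$ under $\mu$ and $\nu$ differ by at most $C\epsilon$. So $|N_k-N_k^\nu|\le C\epsilon(|v_k|+|\tilde v_k|)$, and altogether

$$\|(\Lambda_k-\Lambda_k^\nu)_k\|\le C\epsilon .\tag{12}$$

**The population bound.** Under $\nu$, the $k$-th component of $\Pi^\nu h_+$ is $\mathbb E_\nu[h_+\mid z_k]$ up to a constant. Hence $\Lambda_k^\nu=(\Lambda_k')^\nu$. Put $e_k=|\tilde v_k-v_k|$, so that $\|e\|\le\epsilon$.

If $e_k\ge\gamma|v_k|/4$, we use (10) and the fact that $h_+$ is $|v_k|$-Lipschitz in $z_k$. They give $|\Lambda_k^\nu|\le C(|v_k|+|\tilde v_k|)\le Ce_k$.

Otherwise (11) applies to factor $k$, after a sign change of the neuron if necessary. Since $X$ is independent of $z_k$ under $\nu$,

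$$\Lambda_k^\nu=|v_k|\sum_{(\alpha,\beta)}\mathbb E_\nu[\psi_{\alpha\beta}(X);\ \alpha+\rho'\le X\le\beta-\rho'] .$$

These intervals are disjoint and lie in the open interval $(\min Z_k,\max Z_k)$. On each of them, $|v_k\psi_{\alpha\beta}|\le|v_k|+Ce_k$.

For $k\ne j$, switching $z_j$ between its extreme letters moves $X$ by $|v_j|\operatorname{diam}Z_j/|v_k|\ge\operatorname{diam}Z_k$. At least one of these two letters therefore places $X$ outside all the intervals. So $X$ is outside them with probability at least $\gamma$.

In all cases,

$$|\Lambda_k^\nu|\le(1-\gamma\mathbf 1_{k\ne j})|v_k|+Ce_k .$$

Combining this with (12) and the Gram matrix bounds, we get

$$\frac{\|G\|}{\|w\|}\le\sqrt{1-\gamma\tau^2/2}+C\epsilon\le1-\frac{\gamma\tau^2}{8}.$$

This proves (9) in the present case, because $\operatorname{dist}\le1$.

### C.4 Neurons close to one factor

Now normalize so that $v_j=1$, and suppose $r:=\|v_{-j}\|<\tau$. Write

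$$h=z_j-X,\qquad X=\theta-W,\qquad\theta=-b,\qquad W=\sum_{k\ne j}v_kz_k .$$

Since $H_{jj}=1$,

$$|\tilde v_j-1|\le\epsilon r,\qquad\|\tilde v_{-j}\|\le r+2\epsilon,\qquad\|w\|^2\ge1-2\epsilon r.\tag{13}$$

Under $\nu$, the variable $W$ is centered and independent of $z_j$. It satisfies $\gamma^4r^2\le\mathbb EW^2\le r^2$ and $\mathbb EW^4\le3r^4$. Hölder's inequality gives $\mathbb E(\pm W)_+=\frac12\mathbb E|W|\ge cr$. By the Paley–Zygmund inequality, (5) and (6), there is $c_0\in(0,1)$, depending only on $\gamma$, such that every letter $\alpha\in Z_j$ satisfies

$$|\mathbb E_\alpha W|\le C\epsilon r,\qquad\mathbb E_\alpha W^2\le Cr^2,\qquad\mu_\alpha(\pm W\ge c_0r)\ge c_0 .\tag{14}$$

These bounds also hold when $r=0$.

**Step 1: the projection.** We have $h_+=(z_j-\theta)_++\zeta$ with $|\zeta|\le|W|$. The first term is fixed by $\Pi$ and depends only on $z_j$, while $\|\Pi\zeta\|\le Cr$. Using (10) and (13), we obtain

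$$\|\Lambda_{-j}\|\le Cr+C\epsilon\,\mu(|h|<\rho/2).\tag{15}$$

Orthogonality gives $\mathbb E_\alpha\zeta=\mathbb E_\alpha\Pi\zeta$. Applying (6) to $\Pi\zeta$ then shows that

$$\Lambda_j=\Lambda_j'+O(\epsilon r).$$

We may therefore work with (11), where $\rho'=\rho(1+O(\epsilon r))$.

**Step 2: distant letters.** Let $\alpha_0$ be a letter of $Z_j$ nearest to $\theta$. Replacing $(u_j,a_j,z_j)$ by its negative reverses the signs of both $\Lambda_j$ and $\bar a_j$, so it preserves $G$. It also preserves all the hypotheses. Combining this with a sign change of the neuron, we may assume $\theta\ge\alpha_0$.

For a letter $\alpha\ne\alpha_0$, the thresholds $\alpha\pm\rho'$ are at distance at least $\gamma/4$ from $\theta$. In the terms of (11) conditioned on such a letter, replace the indicator by its value at $X=\theta$. The two indicators differ only if the threshold lies between $\theta$ and $X$. On that event, $|W|\ge\gamma/4$ and $|\psi(X)|\le C(1+|W|)\le CW^2$. The total error is therefore $O(r^2)$, uniformly in $\theta$.

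After this replacement, a gap with both letters below $\alpha_0$ contributes $0$. A gap with both letters above $\alpha_0$ contributes $O(\epsilon r)$, by (14). Only the gaps adjacent to $\alpha_0$ remain.

**Step 3: the left gap.** If this gap exists, put $q_-=\mu_{\alpha_0}(X\le\alpha_0-\rho')$. Otherwise put $q_-=0$. The event requires $W>0$, so $q_-\le1-c_0$.

On this event $X\le\alpha_0-\rho'\le\theta$, so $\psi(X)=-1+O(|W|+\epsilon r)$. By Cauchy–Schwarz, the gap contributes

$$-q_-+O(r\sqrt{q_-}+\epsilon r).$$

If there is no right gap, we conclude that $|\Lambda_j|\le1-c_0/2$.

**Step 4: the right gap.** Suppose that the gap $(\alpha_0,\beta)$ exists, and let $\ell$ and $\psi$ refer to it. Put

$$\Delta=\theta-\alpha_0-\rho',\qquad q_+=\mu_{\alpha_0}(X<\alpha_0+\rho')=\mu_{\alpha_0}(W>\Delta).$$

Then $q_+\ge q_-$. By (14), $q_+\ge c_0$ whenever $\Delta<c_0r$. The gap contributes

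$$\psi(\theta)-\mathbb E_{\alpha_0}[\psi(X);X<\alpha_0+\rho']+O(\epsilon r),\qquad\text{where }\ \psi(\theta)=1-2\Delta/\ell+O(\epsilon r).$$

Whenever $\alpha_0+\rho'$ lies between $X$ and $\theta$, we have $\psi(X)=1+O(|W|+\epsilon r)$. There are two possibilities.

- If $\Delta\ge0$, this applies on the displayed event. The contribution is $1-2\Delta/\ell-q_++O(r\sqrt{q_+}+\epsilon r)$.
- If $\Delta<0$, we use (14) to rewrite the contribution as $\mathbb E_{\alpha_0}[\psi(X);X\ge\alpha_0+\rho']+O(\epsilon r)$. This equals $1-q_++O(r)$, and here $r\le Cr\sqrt{q_+}$.

In both cases, adding up all the gaps yields

$$\Lambda_j=1-\frac{2\Delta_+}{\ell}-q_+-q_-+O\big(r\sqrt{q_+}+\epsilon r+r^2\big).\tag{16}$$

Put $\vartheta=2\Delta_+/\ell$. Since $\alpha_0$ is nearest to $\theta$, we have $\vartheta\le1+Cr$. Markov's inequality gives $\vartheta q_+\le Cr$. Hence

$$1-\vartheta-q_+=(1-\vartheta)(1-q_+)-\vartheta q_+\ge-Cr .$$

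This bounds (16) from below. For an upper bound, we use $\ell\le2$ and $Cr\sqrt{q_+}\le q_+/2+C^2r^2/2$. Together these give

$$-1+c_0/2\ \le\ \Lambda_j\ \le\ 1-\Delta_+-q_+/2+C(\epsilon+\tau)r .\tag{17}$$

**Step 5: conclusion.** If there is no right gap, or if $\Delta<c_0r$, then $|\Lambda_j|\le1-c_0/4$. By (15), $\|\Lambda_{-j}\|\le C(\tau+\epsilon)$. So $\|G\|\le(1-c_0/8)\|w\|$, and (9) holds.

In the remaining case $\Delta\ge c_0r$. Put $m=\Delta+q_+$, so that $c_0r\le m\le3$. From (17),

$$|\Lambda_j|\le\max(1-m/2,\ 1-c_0/2)\le1-c_0m/6 .$$

If $|h|<\rho/2$, then either $z_j=\alpha_0$ and $X<\alpha_0+\rho'$, or else $|W|\ge\gamma/2$. Thus $\mu(|h|<\rho/2)\le q_++Cr^2$, and (15) gives

$$\|\Lambda_{-j}\|\le C(r+\epsilon q_+)\le C\min(m,\tau+\epsilon).$$

The Gram matrix of the $\bar a_k$ has unit diagonal, so

$$\|G\|^2\le\Lambda_j^2+C\epsilon\|\Lambda_{-j}\|+2\|\Lambda_{-j}\|^2\le1-c_0m/6+C(\tau+\epsilon)m .$$

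By (13), $\|w\|^2\ge1-C\epsilon m$. Hence $\|G\|\le(1-cm)\|w\|$.

Finally, $\|w-u_j\|\le2r$ and $|\theta-(\alpha_0+\rho)|\le\Delta+\epsilon r$. The normalized neuron therefore has $\operatorname{dist}\le Cm$, which proves (9). $\square$

## D Proof of Proposition 2

Call $e:\mathcal U\to\mathbb R^D$ a *planted spline* if $e(y)=\sum_je_j(\langle u_j,y\rangle)$, where each $e_j$ is continuous and piecewise affine with kinks only at the knots of factor $j$. This class contains the affine maps on $\mathcal U$ and all combinations of planted neurons.

**Lemma 7.** *Suppose that a planted spline satisfies $\|e\|\le\eta$ on $B(x_i,\rho)\cap\mathcal U$ for all $i$. Then, for all $x\in\mathcal X$ and $y\in\mathcal U$,*

$$\|e(x+y)\|\le Cd\,\eta\,(1+\|y\|/\rho).$$

*Proof of Lemma 7.* Each letter $\alpha\in Z_j$ occurs in some training point. Moving from that point by $\rho a_j/2$ stays in its ball and changes only factor $j$. So the slope of $e_j$ on the plateau of $\alpha$ has norm at most $4\eta/\rho$.

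Apply (5) and (7) to each output coordinate of $z\mapsto e(Az)$, and sum over the coordinates. This gives $\|e_j(\beta)-e_j(\alpha)\|\le C\eta$ for all letters $\alpha,\beta$. Hence $\|e\|\le Cd\eta$ on $\mathcal X$.

The slope between two adjacent plateaus is $\big(e_j(\beta)-e_j(\alpha)-\rho e_j'(\alpha)-\rho e_j'(\beta)\big)/\ell$, which has norm at most $C\eta$. Each $e_j$ is therefore $C\eta/\rho$-Lipschitz, and the claim follows. $\square$

The network $f_\rho$ is feasible for (1) and has cost $R_\rho$. Any feasible $f$ agrees with $f_\rho$ on the balls, so $\Lambda(f)=R_\rho$. By (3),

$$R[f]\ge R_\rho+c\int\operatorname{dist}\,d|M| .$$

The minimum is thus $R_\rho$, and a minimizer uses only planted neurons. For such a minimizer, $f(y)-f_\rho(y)=V(I-P)y+e(Py)$, where $e$ is a planted spline. This difference vanishes on the balls. Hence $V(I-P)=0$, and Lemma 7 with $\eta=0$ gives $e=0$. $\square$

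## E Proof of Proposition 4

**Part 1.** The space $\mathcal V$ has dimension $N\le1+d/\gamma$. We use two standard results.

- For a class of sets with VC dimension $O(N)$, the expected supremum of $|\mu-\nu|$ is $O(\sqrt{N/n})$ (Vershynin, 2018, Theorem 8.3.23). By bounded differences, the supremum exceeds its mean by $u$ with probability at most $e^{-2nu^2}$.
- For $n$ independent isotropic vectors in $\mathbb R^N$ with sub-Gaussian norm at most $C$, the empirical second-moment matrix has norm at most $(1+C\sqrt{N/n}+u)^2$ with probability at least $1-2e^{-cnu^2}$ (Vershynin, 2012, Theorem 5.39).

The first applies to the sets $\{g>0,h>0\}$. The second applies to an orthonormal basis of $\mathcal V$ evaluated at $z$. Indeed, a centered component satisfies $\|g_j\|_\infty\le\gamma^{-1/2}\|g_j\|$. By Hoeffding's inequality, every $g\in\mathcal V$ therefore has sub-Gaussian norm at most $C\|g\|$.

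Thus, if $n\ge Cd/\eta^2$, then with probability at least $1-4e^{-c\eta^2n}$, all $g,h\in\mathcal V$ satisfy

$$|(\mu-\nu)(g>0,h>0)|\le\eta/2,\qquad\mathbb E_\mu g^2\le(1+\eta/2)\|g\|^2 .$$

After deleting any fraction of at most $c\eta$ of the points, both bounds still hold with $\eta$ in place of $\eta/2$.

It remains to derive the second condition in (2). Let $\|g\|=\|h\|=1$ and $T=\eta^{-1/4}$. Integrating over level sets gives

$$\big|(\mathbb E_\mu-\mathbb E_\nu)\big[\min(g_+,T)\min((h-b)_+,T)\big]\big|\le\eta T^2=\sqrt\eta .$$

We also have $\mathbb E_\nu(g^2-T^2)_+\le\mathbb E_\nu g^4/T^2\le C\sqrt\eta$. Writing $(g^2-T^2)_+=g^2-\min(g^2,T^2)$ shows that

$$\mathbb E_\mu(g^2-T^2)_+\le\mathbb E_\nu(g^2-T^2)_++\eta+2\eta T^2\le C\sqrt\eta .$$

The same bounds hold for $h$. Since $b\ge0$, the truncation errors of $g_+$ and $(h-b)_+$ have $L^2$ norm at most $C\eta^{1/4}$ under both measures. Applying Cauchy–Schwarz, and repeating the argument for $-g$, gives (2) with $C\eta^{1/4}$ in place of $\epsilon$. Take $\eta=c\epsilon^4$.

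**Part 2.** The affine hull of the sample has dimension less than $d$. Composing $f_\rho$ with the orthogonal projection onto this hull preserves feasibility. It lengthens no output weight. Because the $a_j$ are linearly independent, it strictly shortens at least one. $\square$

## F Proof of Proposition 5

We have $\langle u_j,f_\delta(y)\rangle=\phi_{j,\delta}(\langle u_j,y\rangle)$. For $m$ strictly inside a gap $(\alpha,\beta)$, the equation $\phi_{j,\delta}(u)=m$ means

$$u-m=\delta\,\frac{\alpha+\beta-2m}{\beta-\alpha}.$$

For a letter $m$, it means $-\delta\le u-m\le\delta$, with the outer inequality omitted at an extreme letter. These conditions are preserved when $u-m$ and $\delta$ are multiplied by the same positive number.

So $f_{\delta_t}(y_t)=f_{\delta_{t_0}}(y)$ along the proposed path, which therefore solves (4). The solution is unique because the vector field is Lipschitz in $y$, locally uniformly in $t>0$.

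If $y=x+\sqrt{t_0}\,\xi$ with $x\sim p_0$, the output equals $x$ whenever $\max_j|\langle u_j,\xi\rangle|\le\kappa$. This fails with probability at most $2de^{-\kappa^2/2}$. Applying a map cannot increase total variation distance, and the claim follows. $\square$

## G Proof of Proposition 6

For a letter $\alpha$, we have $|\phi_{j,\delta}(\alpha+u)-\alpha|\le C(|u|-\delta)_+$. Hence, for $x\in\mathcal X$ and $0\le\delta'\le\delta\le\rho$,

$$\mathbb E\|f_\delta(x+\sqrt t\,\xi)-x\|^2\le Cdt\,e^{-\delta^2/(2t)},\qquad R_\delta-R_{\delta'}\le Cd(\delta-\delta').\tag{18}$$

We also have $2d\le R_0\le R_\delta\le Cd$.

The smoothed network $g(y)=\mathbb Ef(y+\varsigma\xi)$ is obtained by averaging each neuron over Gaussian shifts of its bias. So $R[g]\le R[f]$ and $\|g-f\|_\infty\le\varsigma R[f]$. Gaussian integration by parts and Bessel's inequality give, for all $x$ and $y$,

$$\|g(y)-x\|^2+\varsigma^2\|\nabla g(y)\|_F^2\le\mathbb E\|f(y+\varsigma\xi)-x\|^2 .\tag{19}$$

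### G.1 Moderate weight decay

Here $e^{-\delta^2/(2t)}=\lambda_0^2$. Comparing $f$ with $f_\delta$ through (18) gives

$$L_t[f]/\lambda+R[f]\le R_0+Cd(\lambda_0+\delta).\tag{20}$$

Take $\varsigma=\sqrt t$, and let $\mathcal I=\int(1-\max_j|\langle w,u_j\rangle|)\,d|M|$. The integrand is at most $\operatorname{dist}(w,b)$, for every bias and every radius. Averaging (9) over the bias shifts therefore gives $\Lambda(g)\le R[f]-c\mathcal I$ at every radius in $(0,\rho]$.

Let the radius tend to zero. Since $g$ is smooth, the terms $Q_j^\pm$ vanish in the limit. What remains differs from $R_0$ by at most

$$C\sum_j\Big(\|\langle\bar a_j,g(x)-x\rangle\|_{L^2(\mu)}+\|\bar a_j^\top\nabla g(x)\,a_j\|_{L^2(\mu)}\Big)\le C\sqrt{dL_t[f]/t},$$

by Cauchy–Schwarz and (19). Hence

$$R[f]\ge R_0+c\mathcal I-C\sqrt{dL_t[f]/t}\ \ge\ R_0+c\mathcal I-L_t[f]/\lambda-Cd\lambda_0 .\tag{21}$$

Together with (20), this yields $\mathcal I\le Cd(\lambda_0+\delta)$.

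Inequality (20) also gives $L_t[f]\le Cd\lambda$. The first inequality in (21) then shows that $R[f]\ge2d-Cd\sqrt{\lambda_0}\ge d$, which completes part 1.

### G.2 Small weight decay

Below, $K$ denotes quantities bounded by $C(nD)^C$. Put $m=D+8$, and define

$$\delta^2=2t\log\frac1\lambda,\qquad\delta'^2=\delta^2-mt\log\frac1t,\qquad\eta=\frac{mt\log(1/t)}{\delta}.$$

The assumptions on $\lambda$ give

$$\delta\le\rho,\qquad\delta'^2\ge mt\log(1/t)\ge t,\qquad\delta-\delta'\le\eta,\qquad t\le\eta\le1 .$$

Comparing $f$ with $f_\delta$ shows that $L_t[f]\le Cd\lambda$ and $R[f]\le R_\delta+Cdt\le R_{\delta'}+K\eta$.

**From the loss to the balls.** Take $\varsigma=t$. For $\|y-x_i\|\le\delta'$, the density of $\mathcal N(y,t^2I)$ with respect to $\mathcal N(x_i,tI)$ is at most

$$t^{-D/2}\exp\Big(\frac{\delta'^2}{2t(1-t)}\Big)\le3\,t^{-D/2}e^{\delta'^2/(2t)}=\frac{3t^4}{\lambda}.$$

By (19), $\|g-x_i\|+\|\nabla g\|\le Kt$ on $B(x_i,\delta')$. Now use Lemma 3 at radius $\delta'$. By (8), $\Lambda(g)\ge R_{\delta'}-Kt$. So the measure $M_g$ of $g$ satisfies

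$$\int\operatorname{dist}\,d|M_g|\le K\eta .\tag{22}$$

**Along the data subspace.** Move each neuron with $\operatorname{dist}<1$ to a nearest planted neuron, and discard the others. By (22), there is a planted spline $e$ such that

$$\|g(y)-f_{\delta'}(y)-e(y)\|\le K\eta(1+\|y\|)\qquad(y\in\mathcal U).$$

In particular, $\|e\|\le K\eta$ on each $B(x_i,\delta')\cap\mathcal U$. Lemma 7 and $\delta'\ge\sqrt t$ now give, for all $x\in\mathcal X$,

$$\|(g-f_{\delta'})(x+\sqrt t\,P\xi)\|\le K\eta(1+\|\xi\|).\tag{23}$$

**Normal directions.** A unit vector $w$ satisfies $\|w-Pw\|^2\le2(1-\|Pw\|)\le2\operatorname{dist}(w,b)$. By (22) and Cauchy–Schwarz, for $\zeta\perp\mathcal U$,

$$\|g(y+\zeta)-g(y)-V\zeta\|\le K\sqrt\eta\,\|\zeta\| .$$

Take $y=x_i$ and $\zeta$ small. Since $\|\nabla g\|\le Kt$ near $x_i$, we obtain $\|V\zeta\|\le K\sqrt\eta\,\|\zeta\|$. Therefore

$$\|g(x+\sqrt t\,\xi)-g(x+\sqrt t\,P\xi)\|\le K\sqrt{\eta t}\,\|\xi\|\le K\eta\|\xi\| .\tag{24}$$

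**Conclusion.** We have $\|f-g\|_\infty\le Kt$ and $f_{\delta'}=f_{\delta'}\circ P$. By (18), the mean squared error of $f_{\delta'}$ at any $x\in\mathcal X$ is at most $Cdt^2$. Combining these facts with (23) and (24),

$$\mathbb E\|f(x+\sqrt t\,\xi)-x\|^2\le K\eta^2\le K\,\frac{t\log^2(1/t)}{\log(1/\lambda)} .\qquad\square$$

## H Additional discussions

**Some conditioning assumption is necessary.** Take two factors with alphabet $\{\pm1\}$, and let $u_1,u_2$ meet at an angle $\theta$. As $\rho\to0$, the cost $R_\rho$ tends to $4/\sin\theta$. The four data points form a rhombus. One three-level staircase along each of its orthogonal diagonals is also feasible, at a total cost tending to $8$. So Proposition 2 fails for $\theta<\pi/6$ and small $\rho$.

**Whitening restores the assumption.** Suppose that the factors are mixed by an arbitrary injective linear map, and that the sample is centered and whitened on its span. The normalized dual vectors then have as their Gram matrix the empirical correlation matrix of $z$. By (5), this matrix is within $C\epsilon$ of $I$. The alphabets are only translated and rescaled by factors between $1$ and $C$, which does not affect (2). After a translation and a global rescaling, Proposition 2 therefore applies with a smaller $\gamma$, for all radii below a constant depending only on $\gamma$. The sample size remains $O(d)$.
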